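# Depth-Independent Strength of Decomposed Farkas Interpolants: 2n − 2 Inequalities for Trees, n for Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract** Verification tools often need interpolants for all positions of a program path or call tree at once. For an unsatisfiable conjunction of linear inequalities, Blicha, Hyvärinen, Kofroň and Sharygina strengthen the Farkas interpolant by splitting it into $n$ inequalities, where $n$ is the nullity of the matrix of local variables. We ask how much strength can be kept when the interpolants must fit together along an arbitrarily large tree. Strength is measured by the *margin*: the relative amount by which the given Farkas coefficients can be perturbed, still cancelling the local variables, while their weighted sum remains implied.

We show that $2n-2$ inequalities at each node of nullity $n\ge2$ give margin $3^{1-2n}$ in every tree and can be found in polynomial time. In the worst case over trees of nullity at most $n$, no positive margin can be guaranteed with $2n-3$ inequalities per node, and the best guarantee with $2n-2$ is $2^{-\Theta(n)}$. For sequences of nullity at most $n$, in contrast, $n$ inequalities per position give margin $n^{-O(n)}$ regardless of the length.

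**Keywords** Linear real arithmetic · Craig interpolation · Tree interpolation · Farkas' lemma

## 1 Introduction

Interpolation-based verifiers turn a refutation into assertions about parts of a program. A refuted path yields a sequence of intermediate assertions, and a refuted call tree yields a summary for every call [12]. These formulas must be compatible: the summaries of the callees, together with the body of the caller, have to imply the summary of the caller.

In linear real arithmetic the basic case is a *conflict*, an unsatisfiable conjunction of linear inequalities. The Farkas interpolant of a part of the conflict is the sum of its inequalities, weighted by the Farkas coefficients [11]. These interpolants are always compatible, but each is a single inequality. Blicha et al. [3] obtain stronger ones by decomposing the weights along a basis of the space of weight vectors that cancel the local variables. The dimension $n$ of this space is the *nullity*.

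Decompositions chosen independently need not be compatible [1]. If they are adjusted to fit, small concessions may add up over many levels. This raises the question that we answer here: *how many inequalities per node are needed for a guarantee of strength that does not deteriorate as the tree grows?*

We say that an interpolant has *margin* at least $\varepsilon$ if it implies every weighted sum of its part of the conflict that cancels the local variables and whose weights are within a factor $1\pm\varepsilon$ of the Farkas coefficients. A summary with this property still refutes any changed context whose refutation uses such weights. Margin 1 corresponds to quantifier elimination, whereas the Farkas interpolant in general has no positive margin.

All our results concern a single conflict with given Farkas coefficients. They are:

1. a polynomial-time algorithm that gives each node of nullity $n\ge2$ a decomposed interpolant with $2n-2$ inequalities and margin at least $3^{1-2n}$, compatibly over any tree (Theorem 1);
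2. a polynomial-time algorithm for sequences that keeps the size of [3] at every position and achieves margin at least $(12n^3)^{-n}$, where $n$ is the largest nullity (Theorem 2);
3. a proof that, over all trees of nullity at most $n$, conjunctions of $2n-3$ inequalities guarantee no positive margin, and conjunctions of $O(n)$ inequalities guarantee at most $2^{-\Omega(n)}$ (Theorem 3).

Thus a basis is the right size for sequences, but for trees it is too small whenever $n\ge3$.

Sec. 2 shows the obstacle on a small recursive program, and Sec. 3 discusses earlier work. Secs. 4 and 5 set up the definitions. The algorithms are in Sec. 6 and the lower bounds in Sec. 7.

## 2 Motivation

Consider two mutually recursive procedures, where `*` is an arbitrary real number.

```
f(h): if (h == 0) { p = *; q = *; assume(p >= 0 && q >= 0); }
      else { (y1,y2,y3,y4) = g(h); p = y1+y3; q = y2+y4; }
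      return (p,q);

g(h): (a,b) = f(h-1); (c,d) = f(h-1); t = *;
      return (a+t, b+t, c-t, d-t);
```

Unfold `f(h)` and place the error condition $p+q\le-1$ at the root. The conflict consists of this condition and the inequalities

- $p\ge0,\ q\ge0$ at each leaf;
- $p\ge y_1+y_3,\ q\ge y_2+y_4$ at every other call of `f`;
- $y_1\ge a+t,\ y_2\ge b+t,\ y_3\ge c-t,\ y_4\ge d-t$ at each call of `g`.

All Farkas coefficients equal 1. Calls of `f` have nullity 2. Calls of `g` have nullity 3, with essentially the kernel of [3, Example 2]. Up to scaling, the possible conjuncts of decomposed interpolants at the two kinds of node are

$$(1+\xi)p+(1-\xi)q\ge0,$$
$$(1+\xi)y_1+(1-\xi)y_2+(1+\eta)y_3+(1-\eta)y_4\ge0,$$

with $\xi,\eta\in[-1,1]$. The weights that derive them are all of the form $1\pm\xi$ or $1\pm\eta$.

By Farkas' lemma, several such inequalities imply another exactly when its parameters lie in the convex hull of theirs. A summary of `f` is therefore an interval, and a summary of `g` is a polygon. Margin $\varepsilon$ forces them to contain $[-\varepsilon,\varepsilon]$ and $[-\varepsilon,\varepsilon]^2$. With four conjuncts we can take the whole interval and the whole square, which gives margin 1. The algorithm of [3] produces three.

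**Proposition 1** *If compatible decomposed interpolants for this conflict have at most three conjuncts and margin at least $\varepsilon>0$ at every node, then $\varepsilon\le2/(h+2)$.*

*Proof* Let a non-leaf call of `f` have the interval $[\alpha,\beta]$. By compatibility, the polygon of its child contains $(\alpha,\alpha)$ and $(\beta,\beta)$. The intervals of the next two calls of `f` contain the two coordinate projections of this polygon, as one sees by setting $t$ and the outputs of the other call to zero.

Each of the half-planes

$$\xi+\eta\ge2\beta,\qquad \xi+\eta\le2\alpha,\qquad \xi-\eta\ge2\varepsilon,\qquad \xi-\eta\le-2\varepsilon$$

meets the polygon, so it contains a vertex. There are only three vertices. Hence some vertex lies in one of the first two half-planes and in one of the last two. One of its coordinates is then at least $\beta+\varepsilon$ or at most $\alpha-\varepsilon$.

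Both of the next intervals contain $[\alpha,\beta]$, so one of them is longer by at least $\varepsilon$. Following it down for $h$ levels gives $2\varepsilon+h\varepsilon\le2$. ∎

## 3 Related work

Conjunctive interpolants derived from Farkas coefficients first appear in the work of Cimatti et al. [6]. Blicha et al. [3] find decompositions of size equal to the nullity and order decompositions by implication. They treat one partition at a time.

The closest work is that of Asadi et al. [1]. They determine which Farkas-based procedures give tree interpolants, and they lift decomposed interpolation to trees by making the decompositions at related nodes agree. Our Lemma 1 is a form of their idea. We are not aware of earlier bounds on the size needed for a given strength in this setting. For tree interpolation over whole SMT proofs, see [1, 5, 12].

Geometrically, our problem is to approximate nested convex bodies by nested simple ones. Makarychev et al. [10] do this with ellipsoids for a stream of points. Their factor is nearly linear in the dimension but grows with the logarithm of an aspect ratio. The factor in our Theorem 1 is exponential in the dimension and depends on nothing else.

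Our algorithm for trees borrows three familiar devices: propagating a triangular basis, as in Lohner's enclosure method [9]; scaling it geometrically, as in the proof of Kreiss's matrix theorem [8]; and keeping an axis until a threshold is crossed, as in Chan's streaming algorithms [4]. The algorithm for sequences uses the barycentric spanners of Awerbuch and Kleinberg [2]. Lemma 5 is a standard estimate for polytopes with few vertices, in the spirit of [7].

## 4 Preliminaries

*Tree interpolation.* A *tree interpolation problem* is a finite rooted tree in which each node $v$ carries a finite set $F_v$ of rational linear inequalities, called *rows*. Rows may be strict, and the conjunction of all rows is unsatisfiable. Let $A_v$ be the set of rows in the subtree of $v$. A variable of $A_v$ is *local* to $v$ if it occurs in no other row, and *shared* otherwise.

A *tree interpolant* assigns to each $v$ a formula $I_v$ over its shared variables such that the formula of the root is false and

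$$F_v\wedge\bigwedge_{c\text{ child of }v}I_c\implies I_v. \tag{1}$$

By induction, $A_v\implies I_v$. If every node has at most one child, the problem is a *sequence*.

*Weighted sums.* The Farkas coefficients are part of the input. We delete the rows with coefficient zero and multiply the others by their coefficients. Subtrees left without rows are labelled "true" and removed. All definitions refer to this normalized problem, in which the Farkas coefficients form the all-ones vector $\mathbf 1$.

For $w\ge0$ in $\mathbb R^{A_v}$, let $[w]$ be the sum of the rows of $A_v$ with weights $w$. It is strict if some strict row has positive weight. Let $W_v\subseteq\mathbb R^{A_v}$ be the space of weight vectors, of any sign, that cancel the variables local to $v$. It contains $\mathbf 1$, and $n_v=\dim W_v$ is the *nullity* of $v$.

For a child $c$ of $v$, we write $w|_c$ for the restriction of $w$ to $A_c$. The variables local to $c$ occur only in $A_c$ and are also local to $v$. Therefore restriction maps $W_v$ into $W_c$.

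*Norms.* On weight vectors, $\|\cdot\|$ is the maximum norm and $\operatorname{dist}$ is the corresponding distance. Restriction does not increase this norm. The unit ball of a subspace $X$ is $B(X)$, and $x[i]$ is the entry of $x$ in row $i$.

## 5 Margins of Decomposed Interpolants

Let $D\subseteq W_v$ be a finite set of non-negative vectors, and put $I_D=\bigwedge_{w\in D}[w]$. Then $I_D\implies[w]$ for every $w$ in the convex cone $\operatorname{cone}(D)$, also in the presence of strict rows.

We call $D$ a *decomposition* if $\mathbf 1$ is a combination of its elements with positive coefficients. Up to scaling of the conjuncts, $I_D$ is then a decomposed interpolant of size $|D|$ in the sense of [3].

**Definition 1 (margin)** Let $0<\varepsilon\le1$. A formula $I$ has *margin at least $\varepsilon$* at $v$ if $I\implies[w]$ for all $w\in W_v$ with $\|w-\mathbf 1\|\le\varepsilon$.

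By scaling, margin 1 means that $I$ implies $[w]$ for every non-negative $w\in W_v$. Fourier–Motzkin elimination shows that these inequalities together express $A_v$ with its local variables existentially quantified.

**Lemma 1** *Suppose that each node $v$ has a decomposition $D_v$, and that $w|_c\in\operatorname{cone}(D_c)$ for every $w\in D_v$ and every child $c$ of $v$. Then the formulas $I_{D_v}$ form a tree interpolant.*

*Proof* The formulas contain only shared variables. At the root, $I_{D_v}$ implies the contradiction $[\mathbf 1]$. For $w\in D_v$, the inequality $[w]$ is the sum of the inequalities $[w|_c]$ and of non-negative multiples of rows of $F_v$. Since $I_{D_c}\implies[w|_c]$, Eq. (1) follows. ∎

## 6 Finding Compatible Decompositions

### 6.1 Trees

We work from the root downwards and describe each decomposition by a basis whose vectors have geometrically decreasing lengths. An inherited vector is kept unchanged as long as it is far enough from the span of the preceding basis vectors. Otherwise it is replaced, and the gap between the scales absorbs the difference. This prevents losses from accumulating.

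**Theorem 1** *Given a tree interpolation problem with its Farkas coefficients, one can compute in polynomial time a tree interpolant in which each $I_v$ is a decomposed interpolant of size $\max(1,2n_v-2)$ and has margin at least $3^{1-2n_v}$.*

**Definition 2 (ladder)** Let $d=n_v-1$. A *ladder* of $W_v$ is a basis $U=(u_0,\dots,u_d)$ with $u_0=\mathbf 1$ such that, for $V_l=\operatorname{span}(u_0,\dots,u_l)$ and $1\le l\le d$,

$$\|u_l\|\le9^{-l},\qquad \operatorname{dist}(u_l,V_{l-1})\ge\tfrac12\,9^{-l}.$$

A ladder defines the decomposition $D(U)=\{\mathbf 1\pm u_l:1\le l\le d\}$. For $d=0$ we put $D(U)=\{\mathbf 1\}$. For $x=\sum_l\alpha_lu_l$, let $\|x\|_U=\sum_l|\alpha_l|$.

**Lemma 2** *Let $U$ be a ladder.*

*(a) If $x\in V_l$, then $\|x\|_U\le3\cdot9^l\,\|x\|$.*

*(b) If $\|x\|_U\le1$, then $\mathbf 1+x\in\operatorname{cone}(D(U))$.*

*Proof* (a) The case $l=0$ is clear. For $l\ge1$, write $x=\alpha u_l+f$ with $f\in V_{l-1}$. Since $\|x\|\ge|\alpha|\operatorname{dist}(u_l,V_{l-1})$, we have $|\alpha|\le2\cdot9^l\|x\|$. Hence $\|f\|\le3\|x\|$, and by induction

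$$\|x\|_U\le2\cdot9^l\|x\|+3\cdot9^{l-1}\cdot3\|x\|=3\cdot9^l\|x\|.$$

(b) We have

$$\mathbf 1+x=\Big(1+\alpha_0-\sum_{l\ge1}|\alpha_l|\Big)\mathbf 1+\sum_{l\ge1}|\alpha_l|\,\big(\mathbf 1+\operatorname{sign}(\alpha_l)u_l\big).$$

All coefficients are non-negative, and $\mathbf 1\in\operatorname{cone}(D(U))$. ∎

Algorithm 1 computes the ladder of a node from that of its parent. It also passes down an auxiliary basis $b_0,\dots,b_d$, whose purpose is to keep the numbers short. At the root, both input lists consist of $\mathbf 1$ alone.

> **Algorithm 1:** Ladder of a node $v$
>
> **input:** the parent's lists $(b'_0,\dots,b'_{d'})$ and $(u'_0,\dots,u'_{d'})$
>
> 1. Compute a basis of $W_v$ by Gaussian elimination.
> 2. Scan $b'_0|_v,\dots,b'_{d'}|_v$ and then this basis. Keep each vector that is outside the span of those kept before it. Call the kept vectors $b_0,\dots,b_d$, and let $V_l=\operatorname{span}(b_0,\dots,b_l)$.
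> 3. Set $u_0\leftarrow\mathbf 1$.
> 4. For $l=1,\dots,d$:
>    - **if** $l\le d'$ and $\operatorname{dist}(u'_l|_v,V_{l-1})\ge\frac12 9^{-l}$, **then** $u_l\leftarrow u'_l|_v$;
>    - **else** find a shortest vector $e$ in $b_l+V_{l-1}$ and set $u_l\leftarrow9^{-l}e/\|e\|$.
> 5. Return $(b_0,\dots,b_d)$ and $U=(u_0,\dots,u_d)$.

**Lemma 3** *At every node, $b_0=\mathbf 1$, the list $U$ is a ladder of $W_v$, and $u_0,\dots,u_l$ span $V_l$ for all $l$. Moreover, $\|\,u'_l|_v\,\|_U\le1$ for $1\le l\le d'$.*

*Proof* We use induction from the root. Clearly $b_0=\mathbf 1$. Put $r_l=u'_l|_v$. Then $\|r_l\|\le9^{-l}$. Also, $r_l$ lies in the span of the first $l+1$ scanned vectors, so $r_l\in V_{\min(l,d)}$.

In the first branch of step 4, $u_l$ therefore lies in $V_l$ and satisfies Definition 2. In the second branch, $u_l\in V_l$ and $\|u_l\|=\operatorname{dist}(u_l,V_{l-1})=9^{-l}$. This proves the first sentence of the lemma. For the second there are three cases.

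- If $r_l$ is kept, then $\|r_l\|_U=1$.
- If $l>d$, then Lemma 2(a) gives $\|r_l\|_U\le3\cdot9^{d-l}\le\frac13$.
- If $l\le d$ and $r_l$ is not kept, write $r_l=\alpha u_l+f$ with $f\in V_{l-1}$. The failed test gives $|\alpha|<\frac12$, and so $\|f\|\le\frac32 9^{-l}$. By Lemma 2(a), $\|f\|_U\le3\cdot9^{l-1}\cdot\frac32 9^{-l}=\frac12$. Hence $\|r_l\|_U\le1$. ∎

*Proof of Theorem 1* Give each node the decomposition $D(U)$ of its ladder. By Lemmas 3 and 2(b), its cone contains the restrictions of the parent's vectors $\mathbf 1\pm u'_l$, as well as $\mathbf 1$. Lemma 1 therefore applies.

If $w\in W_v$ and $\|w-\mathbf 1\|\le(3\cdot9^d)^{-1}=3^{1-2n_v}$, then $w\in\operatorname{cone}(D(U))$ by Lemma 2. This gives the margin.

Each node needs Gaussian elimination and at most $2d$ distance computations, which are linear programs. It remains to bound the size of the numbers. Every $b_l$ is $\mathbf 1$ or a restriction of a vector computed in step 1 at some node, so it has polynomial bit size. Every $u_l$ with $l\ge1$ is a restriction of a vector created in the second branch of step 4. That vector comes from a linear program whose data are vectors $b_j$ only. Hence all numbers have polynomial size. ∎

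*Example 1* On the conflict of Sec. 2, every call of `f` receives the interval $[-\frac19,\frac19]$. Every call of `g` receives the parallelogram with vertices $\pm(\frac19,\frac19)$ and $\pm(\frac1{81},-\frac1{81})$. Both projections of the parallelogram equal the interval, so the same summaries work at all depths.

### 6.2 Sequences

In a sequence there is only one continuation below each node, and the decomposition can be adapted to it in advance.

**Theorem 2** *Given a sequence problem with all nullities at most $n$ and its Farkas coefficients, one can compute in polynomial time a sequence interpolant in which each $I_v$ is a decomposed interpolant of size $n_v$ and has margin at least $(12n^3)^{-n}$.*

The size cannot be reduced in general. Take the rows $y_1\ge0,\dots,y_n\ge0$ below the root $\sum_i y_i\le-1$. A satisfiable conjunction of fewer than $n$ inequalities in $y$ holds on a whole line, so it cannot imply $w^\top y\ge0$ for all $w$ near $\mathbf 1$.

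A *chain* is a list of subspaces $X_t\subseteq\mathbb R^{A_t}$, for $0\le t\le N$, where $A_0\supseteq\dots\supseteq A_N$ and restriction maps $X_t$ into $X_{t+1}$. A Euclidean norm $|\cdot|$ on such a subspace is *admissible* if

$$\|x\|\le|x|\le2n\|x\|.$$

We obtain admissible norms from the following result of Awerbuch and Kleinberg [2]. Given a linear optimization oracle for a compact set spanning $\mathbb R^d$, one can find in polynomial time, with $O(d^2\log d)$ oracle calls, a basis contained in the set in which every point of the set has all coordinates in $[-2,2]$.

Apply this to $B(X)$, where $\dim X=d\le n$, using linear programming to return vertices. If $c_i$ are the coordinates of $x$ in the resulting basis, put $|x|^2=d\sum_i c_i^2$. Then $\|x\|\le\sum_i|c_i|\le|x|\le2d\|x\|$, so the norm is admissible.

Fix the constants

$$H=4n^3,\qquad R_d=2(d+1)^2,\qquad \beta_d=(3H)^{-d}.$$

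**Lemma 4** *Let $X_0,\dots,X_N$ be a chain with all dimensions at most $d\le n-1$, and let $|\cdot|$ be admissible on $X_0$. There are simplices $S_t\subseteq X_t$ with $\dim X_t+1$ vertices such that*

*(a) restriction maps $S_t$ into $S_{t+1}$;*

*(b) $\beta_dB(X_t)\subseteq S_t\subseteq R_dB(X_t)$;*

*(c) $S_0$ contains every $x\in X_0$ with $|x|\le1$.*

*Proof* We use induction on $d$. For $d=0$, take $S_t=\{0\}$.

For $d\ge1$, we cut the chain into consecutive blocks. A block starts at an index $s$ with an admissible norm $|\cdot|$ on $X_s$, which is the given one if $s=0$. We establish (a) and (b) inside each block, and (c) at its start. Then we join the blocks. If $X_s=\{0\}$, the block is $\{s\}$ and $S_s=\{0\}$, so assume otherwise.

*Choosing the block.* For $i\in A_s$, let $\mu_i=\max\{x[i]:x\in X_s,\ |x|\le1\}$. Call the row $i$ *heavy* if $\mu_i>1/H$. By admissibility some row has $\mu_i\ge1/(2n)$, so heavy rows exist. Let $e$ be the last index for which $A_e$ contains a heavy row, and fix such a row $i$. The block is $s,\dots,e$.

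Put $A_{N+1}=\emptyset$. On the block, let $\|\cdot\|'$ be the maximum norm after multiplying the coordinates in $A_{e+1}$ by $H$. Then $\|x\|\le\|x\|'\le H\|x\|$. Since $A_{e+1}$ has no heavy row, $|\cdot|$ is also admissible with respect to $\|\cdot\|'$.

*Removing one dimension.* For $s\le t\le e$, let $Y_t=\{x\in X_t:x[i]=0\}$. Choose $g\in X_s$ orthogonal to $Y_s$ with $1\le|g|\le2$ and $g[i]>0$. Then $g[i]=\mu_i|g|>1/H$. The restriction $g_t$ of $g$ to $A_t$ satisfies $\|g_t\|'\le2$ and $X_t=\mathbb Rg_t\oplus Y_t$.

The spaces $Y_t$ form a chain with dimensions at most $d-1$. Apply the induction hypothesis in the rescaled coordinates, with the norm $|\cdot|$ on $Y_s$, to obtain simplices $S'_t$. Define

$$S_t=\operatorname{conv}\Big(\{(2d+1)g_t\}\cup\big(\tfrac{d+1}{d}S'_t-g_t\big)\Big).$$

This is a simplex with $\dim X_t+1$ vertices, and (a) holds inside the block.

For $|\xi|\le1$, the section of $S_t$ with $\xi g_t+Y_t$ is

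$$\xi g_t+\Big(1-\frac{\xi+1}{2d+2}\Big)\frac{d+1}{d}\,S'_t.$$

The scalar factor is at least 1, and $0\in S'_t$. Therefore

$$\xi g_t+y\in S_t\qquad\text{whenever }|\xi|\le1\text{ and }y\in S'_t. \tag{2}$$

*Checking the inclusions.* Write $x=\xi g_t+y$ with $y\in Y_t$. If $t=s$ and $|x|\le1$, orthogonality gives $|\xi|\le1$ and $|y|\le1$. So Eq. (2) yields (c) at the start of the block.

If $\|x\|\le\beta_d$, then $|\xi|=|x[i]|/g[i]\le H\beta_d\le1$ and

$$\|y\|'\le\|x\|'+2|\xi|\le3H\beta_d=\beta_{d-1}.$$

So Eq. (2) yields the first inclusion of (b). Inspecting the vertices shows that every $x\in S_t$ satisfies

$$\|x\|'\le\max\Big(4d+2,\ \tfrac{d+1}{d}R_{d-1}+2\Big)\le R_d. \tag{3}$$

This gives the second inclusion.

*Joining the blocks.* Let $e<N$. By Eq. (3), the restriction to $A_{e+1}$ of a point of $S_e$ has maximum norm at most $R_d/H\le1/(2n)$. Its admissible norm in the next block is thus at most 1, and it lies in $S_{e+1}$. The same conclusion is trivial for a block with $S_s=\{0\}$. ∎

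*Proof of Theorem 2* Number the nodes $0,\dots,N$ from the root, and fix a row $o\in A_N$. The spaces $X_t=\{x\in W_t:x[o]=0\}$ form a chain with $\dim X_t=n_t-1$. Apply Lemma 4 with $d=n-1$, and put

$$D_t=\{\mathbf 1+p/(2n^2):p\text{ a vertex of }S_t\}.$$

By (b), these $n_t$ vectors are non-negative and $0$ lies in the relative interior of $S_t$. Hence $D_t$ is a decomposition. By (a), Lemma 1 applies.

Let $\delta=\beta_{n-1}/(2n^2)$. The cone of $D_t$ contains $\mathbf 1+x$ for all $x\in X_t$ with $\|x\|\le\delta$. If $w\in W_t$ and $\|w-\mathbf 1\|\le\delta/3$, then $x=w/w[o]-\mathbf 1$ lies in $X_t$ and has norm at most $(2\delta/3)/(1-\delta/3)\le\delta$. The margin is therefore at least $\delta/3\ge(12n^3)^{-n}$.

For the running time, the recursion has fewer than $n$ levels, with at most $N+1$ blocks on each. Every space that occurs is some $W_t$ with at most $n$ coordinates set to zero and with coordinates scaled by powers $H^j$, $j\le n$. Every Euclidean norm is computed directly from such a space or inherited from one that was.

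The numbers $\mu_i^2$ and the direction of $g$ are thus obtained by rational linear algebra on data of polynomial size. Scaling by a power of two achieves $1\le|g|\le2$. Each final vertex combines fewer than $n$ such vectors with coefficients of polynomial size. ∎

## 7 Lower Bounds

The following bounds hold for arbitrary conjunctions of linear inequalities, whether or not they come from decompositions.

**Theorem 3** *Let $n\ge2$ and $0<\varepsilon\le1$. Suppose that every tree interpolation problem with all nullities at most $n$ has a tree interpolant whose formulas are conjunctions of at most $m$ linear inequalities and have margin at least $\varepsilon$. Then*

$$m\ge2n-2\qquad\text{and}\qquad\varepsilon\le2^{-\lfloor(n-1)/k\rfloor},\quad\text{where }k=\max\big(100,\lceil16\ln(2m/n)\rceil\big).$$

*The same conclusions hold if the hypothesis is restricted to problems whose Farkas coefficients are unique up to scaling.*

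Together with Theorem 1, this places the best guaranteed margin for $m=2n-2$ between $3^{1-2n}$ and $2^{-\lfloor(n-1)/100\rfloor}$. For $m$ polynomial in $n$, it is still at most $2^{-\Omega(n/\log n)}$.

We first prove a statement about polytopes and then encode it in linear arithmetic.

### 7.1 Nested Polytopes on a Self-Similar Tree

Fix $k\ge1$. Let $E_j=(\mathbb R^k)^j$, normed by the sum of the maximum norms of the $j$ blocks. In this section $\|x\|$ denotes that norm for $x\in E_j$, and $B_j$ is its unit ball. In particular, $B_1=[-1,1]^k$.

Let $Q_j$ be the set of vectors that have exactly one non-zero entry, equal to $\pm1$, in each block. Then $\|x\|=\max_{q\in Q_j}\langle q,x\rangle$.

A *move* is a linear map $E_i\to E_j$ of operator norm at most 1 whose matrix has entries in $\{0,\pm1\}$. The nodes of the infinite tree $\mathcal T_r$ are the finite composable sequences of moves that start in $E_1$ and stay among $E_1,\dots,E_r$. The children of $v$ are its finitely many extensions $vT$ by one move. A node has *type* $j$ if it ends in $E_j$. The top node is the empty sequence and has type 1. Every node of type 1 is the top of a copy of $\mathcal T_r$.

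**Definition 3** An *$(m,\varepsilon)$-labelling* assigns to each node $v$ of type $j$ a convex hull $S_v$ of at most $m$ points, such that

$$\varepsilon B_j\subseteq S_v\subseteq B_j\qquad\text{and}\qquad TS_v\subseteq S_{vT}\text{ for all children }vT.$$

Represent each label by an $m$-tuple of points in its ball. The product of all these spaces of tuples is compact, and the conditions above are closed. We use two consequences. If $(m,\varepsilon)$-labellings exist down to every finite depth, then $\mathcal T_r$ has one. Among its $(m,\varepsilon)$-labellings, one then maximizes the volume of the top label.

Put $\rho(m)=\sqrt{2\ln(m)/k}$.

**Lemma 5** *If the convex hull of $m$ points of $B_1$ contains $x+\tau B_1$ with $\tau\ge0$, then $\tau\le\rho(m)$.*

*Proof* Let the points be $p_i$, and let $\sigma$ be uniform on $\{\pm1\}^k$. Then $\max_i\langle\sigma,p_i\rangle\ge\langle\sigma,x\rangle+\tau k$. Jensen's inequality and $\cosh a\le e^{a^2/2}$ give

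$$e^{\tau^2k}\le\mathbb E\,e^{\tau\max_i\langle\sigma,p_i\rangle}\le\sum_i\mathbb E\,e^{\tau\langle\sigma,p_i\rangle}\le m\,e^{\tau^2k/2}.$$

Taking logarithms proves the claim. ∎

The idea of the next proof is that a label of maximal volume cannot grow. Its vertices must then be retained exactly, and they are unavailable for the remaining dimensions.

**Lemma 6** *If $\mathcal T_r$ has an $(m,\varepsilon)$-labelling with $\varepsilon>0$, then there are integers $m_1,\dots,m_r\ge k+1$ such that $\sum_i m_i\le m$ and $\varepsilon\le\prod_i\rho(m_i)$.*

*Proof* Take an $(m,\varepsilon)$-labelling whose top label $S$ has maximal volume. Since $S\supseteq\varepsilon B_1$, it has $m_1\ge k+1$ vertices. For $r=1$, Lemma 5 finishes the proof.

Let $r\ge2$, and let $\iota:E_1\to E_2$ be the move $x\mapsto(x,0)$. To a node $v=(T_1,\dots,T_h)$ of $\mathcal T_{r-1}$ of type $j$, associate the node

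$$\hat v=(\iota,\ \mathrm{id}\oplus T_1,\ \dots,\ \mathrm{id}\oplus T_h)$$

of $\mathcal T_r$. Its label lies in $E_1\oplus E_j$ and contains $S\times\{0\}$. We claim that

$$x+\|x'\|B_1\subseteq S\qquad\text{for all }(x,x')\in S_{\hat v}. \tag{4}$$

Choose $q\in Q_j$ with $\langle q,x'\rangle=\|x'\|$. For $\sigma\in\{\pm1\}^k$, the map $M(a,a')=a+\langle q,a'\rangle\sigma$ is a move into $E_1$. The label of $\hat vM$ contains $M(S\times\{0\})=S$. It is also the top label of a labelled copy of $\mathcal T_r$, so its volume is at most that of $S$. Both sets are full-dimensional polytopes, so they are equal. Hence $x+\|x'\|\sigma\in S$ for every $\sigma$, which proves Eq. (4).

Let $p$ be a vertex of $S$. Write $(p,0)$ as a convex combination, with positive coefficients, of vertices $(x,x')$ of $S_{\hat v}$. By Eq. (4), each $x$ lies in $S$, so each $x$ equals $p$. Since $p$ is on the boundary of $S$, Eq. (4) also forces $x'=0$. Thus $(p,0)$ is a vertex of $S_{\hat v}$.

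Let $S'_v$ be the projection of $S_{\hat v}$ to $E_j$. It contains $\varepsilon B_j$, so $0$ is an interior point. The $m_1$ vertices $(p,0)$ all project to this point. Consequently $S'_v$ has at most $m-m_1$ vertices.

Eq. (4) and Lemma 5 give $S'_v\subseteq\rho(m_1)B_j$, and the construction gives $TS'_v\subseteq S'_{vT}$. The sets $S'_v/\rho(m_1)$ therefore form an $(m-m_1,\ \varepsilon/\rho(m_1))$-labelling of $\mathcal T_{r-1}$. The lemma follows by induction on $r$. ∎

### 7.2 Encoding as an Interpolation Problem

**Lemma 7** *For all $k,r,h\ge1$ there is a tree interpolation problem with nullities at most $kr+1$ and with Farkas coefficients unique up to scaling that has the following property. Any tree interpolant made of conjunctions of at most $m$ linear inequalities, each conjunction having margin at least $\varepsilon$, yields an $(m,\varepsilon)$-labelling of $\mathcal T_r$ down to depth $h$.*

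*Proof* Let $G_j$ be the matrix with columns $(1,q)$ for $q\in Q_j$, and let $P_j$ be the cone they generate. The columns span $\mathbb R^{1+kj}$, so we can order them as $G_j=(G'_j\ \ G''_j)$ with $G'_j$ square and invertible. For a move $T$, put $\hat T(s,y)=(s,T^\top y)$.

*The rows.* Cut $\mathcal T_r$ off at depth $h$. A node $v$ of type $j$ receives fresh vectors of variables $\zeta_v$ and $\lambda_v$, indexed by the columns of $G'_j$ and $G''_j$. We abbreviate $z_v=(s_v,y_v)=G'_j\zeta_v$, so that $s_v$ is the sum of the entries of $\zeta_v$. Let $T_c$ be the move leading to a child $c$. The rows of $v$ are

$$\zeta_v-(G'_j)^{-1}\Big(G''_j\lambda_v+\sum_c\hat T_cz_c\Big)\ge0,\qquad\lambda_v\ge0.$$

Above the top node we add a root with the single row $s_{\mathrm{top}}\le-1$.

Let $\ell_v$ be the vector of left-hand sides of the rows of $v$, indexed by $Q_j$. Then $z_v=G_j\ell_v+\sum_c\hat T_cz_c$. Taking the inner product with $(1,x)$ gives

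$$s_v+\langle x,y_v\rangle=\sum_{q\in Q_j}\big(1+\langle x,q\rangle\big)\,\ell_v[q]+\sum_c\big(s_c+\langle T_cx,y_c\rangle\big). \tag{5}$$

Moves do not increase norms. By induction from the leaves, $s_v+\langle x,y_v\rangle$ is therefore a weighted sum of the left-hand sides in $A_v$, with all weights in $[1-\|x\|,1+\|x\|]$. The case $x=0$ shows that $\mathbf 1$ is a vector of Farkas coefficients.

*The nullities.* Below the root, the coefficient matrix of $A_v$ is square and, in a suitable order, triangular with unit diagonal. Weight vectors thus correspond bijectively to linear forms in the variables of $A_v$.

The shared variables are exactly the entries of $\zeta_v$. No others occur outside $A_v$, and each of these occurs in the sum of the parent's rows through $s_v$. Hence $n_v=kj+1$. The same bijection at the top node shows that the root has nullity 1, so the Farkas coefficients are unique up to scaling.

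*The labels.* Regard $I_v$ as a set of points $z_v=(s,y)$. Every point of $P_j$ extends to a solution of $A_v$ in which the variables of all proper descendants are zero. Hence $P_j\subseteq I_v$.

It follows that each conjunct $\alpha s+\langle x,y\rangle\ge\gamma$ of $I_v$, strict or not, has $\alpha\ge\|x\|$. Those with $\alpha=0$ are trivially true and can be dropped. Scale the others so that $\alpha=1$, and let $S_v\subseteq B_j$ be the convex hull of their vectors $x$. For every $x\in E_j$,

$$x\in S_v\iff s+\langle x,y\rangle\text{ is bounded below on }I_v. \tag{6}$$

The forward direction follows by taking a convex combination of conjuncts. If $x\notin S_v$, separation gives a direction $(s,y)$ along which this form decreases while no conjunct's left-hand side does. This proves the converse.

By Eq. (5) and the margin, $I_v$ implies $s+\langle x,y\rangle\ge0$ whenever $\|x\|\le\varepsilon$. Thus $\varepsilon B_j\subseteq S_v$.

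Finally, let $c$ be a child of $v$ and let $z_c\in I_c$. Set $z_{c'}=0\in I_{c'}$ for the other children, $\lambda_v=0$, and $z_v=\hat T_cz_c$. These values satisfy $F_v$, so $\hat T_cz_c\in I_v$ by Eq. (1). For $x\in S_v$, the form $s+\langle T_cx,y\rangle$ is therefore bounded below on $I_c$. By Eq. (6), $T_cS_v\subseteq S_c$. ∎

*Proof of Theorem 3* Let $k,r\ge1$ satisfy $kr+1\le n$. By Lemma 7 and compactness, $\mathcal T_r$ has an $(m,\varepsilon)$-labelling. Lemma 6 and the concavity of $\ln\ln$ on $(1,\infty)$ give

$$m\ge(k+1)r,\qquad\varepsilon\le\Big(\frac{2\ln(m/r)}{k}\Big)^{r/2}. \tag{7}$$

Taking $k=1$ and $r=n-1$ yields $m\ge2n-2$.

Now take $k$ as in the theorem and $r=\lfloor(n-1)/k\rfloor$. If $r=0$, there is nothing to prove. Otherwise $r\ge n/(4k)$, and so

$$\ln(m/r)\le\ln(2k)+\ln(2m/n)\le\frac k{16}+\frac k{16}=\frac k8.$$

Eq. (7) now gives $\varepsilon\le2^{-r}$. ∎

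## 8 Conclusion

We have determined how many inequalities per node are needed, in the worst case, for a positive margin that depends only on the nullity bound $n\ge2$. The answer is $n$ for sequences and $2n-2$ for trees. Both numbers are attained by decomposed interpolants in polynomial time, and for trees the best margin at that size is $2^{-\Theta(n)}$.

Two quantitative questions remain. We do not know the best margin for sequences, which could be inverse polynomial in $n$. Also, Theorem 3 uses trees of unrestricted size, so it leaves room for better guarantees that depend mildly on the number of nodes. We have not implemented the algorithms, and their effect on model checkers remains to be measured.

## References

1. S. Asadi, M. Blicha, A. Hyvärinen, G. Fedyukovich, N. Sharygina. Farkas-based tree interpolation. SAS 2020.
2. B. Awerbuch, R. Kleinberg. Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.* 74, 2008.
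3. M. Blicha, A. Hyvärinen, J. Kofroň, N. Sharygina. Using linear algebra in decomposition of Farkas interpolants. *Int. J. Softw. Tools Technol. Transf.* 24, 2022.
4. T. M. Chan. Faster core-set constructions and data-stream algorithms in fixed dimensions. *Comput. Geom.* 35, 2006.
5. J. Christ, J. Hoenicke. Proof tree preserving tree interpolation. *J. Autom. Reason.* 57, 2016.
6. A. Cimatti, A. Griggio, R. Sebastiani. Efficient generation of Craig interpolants in satisfiability modulo theories. *ACM Trans. Comput. Log.* 12, 2010.
7. T. Figiel, J. Lindenstrauss, V. Milman. The dimension of almost spherical sections of convex bodies. *Acta Math.* 139, 1977.
8. H.-O. Kreiss. Über die Stabilitätsdefinition für Differenzengleichungen die partielle Differentialgleichungen approximieren. *BIT* 2, 1962.
9. R. Lohner. Enclosing the solutions of ordinary initial and boundary value problems. In *Computer Arithmetic*, Teubner, 1987.
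10. Y. Makarychev, N. S. Manoj, M. Ovsiankin. Near-optimal streaming ellipsoidal rounding for general convex polytopes. arXiv:2311.09460, 2023.
11. K. L. McMillan. An interpolating theorem prover. *Theor. Comput. Sci.* 345, 2005.
12. P. Rümmer. Craig interpolation in program verification. arXiv:2602.08532, 2026.
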